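# On Similarity Learning at False Positive Rates Below 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity functions learned from $n$ labeled observations are often operated at false positive rates far below $1/n$. The sample contains about $n^2/2$ pairs, but they are dependent. A rare observation that matches everybody, and happens to be absent from the sample, defeats any threshold set at such a level. We prove that this barrier disappears once the learned function may compare its arguments with training observations. Take any class of decision regions of VC dimension $V$ and any distribution with $K$ equiprobable classes. We construct a single similarity function, with thresholds certified at all levels $\alpha$ simultaneously, whose true positive rate is within
$$\sqrt{\frac Vn\Big(1+\frac Kn\Big)\Big(1+\frac1{\alpha K}\Big)}$$
of the best one attainable in the class, up to logarithmic factors. No assumption is made on the posterior probability, and the rate is minimax in all four parameters. When $K$ is of order $n$, it is the accuracy that $n^2$ independent negative pairs would give. Methods that select their rule within the class can fail completely in this range.

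**Keywords:** Similarity Learning · ROC Optimization · Score Normalization · $U$-processes · Minimax Rates.

## 1 Introduction

Biometric systems decide whether two observations belong to the same individual by thresholding a similarity score. Since a query may be compared with millions of references, the false positive rate must be tiny, and only the far left of the ROC curve matters. Vogel, Bellet and Clémençon [11] cast the learning of such scores as pairwise bipartite ranking. Their guarantee meets a prescribed level $\alpha$ up to a tolerance of order $\sqrt{V/n}$, with constants that deteriorate when positive pairs are rare. Clémençon and Vogel [4] addressed the whole curve by extending the TreeRank algorithm [3] to pairs. Their sup norm bound is $\exp(-\lambda\sqrt{\log n})$, and it assumes that the class contains all level sets of the posterior and that the optimal curve has bounded slope. Neither bound is informative at levels $\alpha\ll1/n$.

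There is a known reason for this. Some observations, the *wolves* of [5], match a large part of the population. They correlate the comparisons, so that the effective number of negative pairs may be of order $n$ rather than $n^2$, see [6]. Khazem [9] recently proved that such hubs limit the resolution of any threshold set from calibration data alone to the order of the inverse number of identities. Practitioners mitigate the problem by normalizing scores against a *cohort* of reference observations, see [2]. We know of no earlier guarantee that normalization recovers the missing factor $n$ without loss of power.

The purpose of this article is to give one. The starting point is that wolves are never useful: an observation has a bounded budget of true matches, so discarding one that matches too often can only improve a cost-sensitive risk. Three difficulties remain. Wolves must be detected although the cohort itself contains some. The region must be selected from a class whose members may have wolves unseen in training. Finally, the regions obtained for different costs must be assembled into one score without creating new wolves. The assembly uses a merging procedure due to Gibbs and Tibshirani [7] for i.i.d. binary data.

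Section 2 sets out the framework and a deviation inequality for pairs. Section 3 describes the algorithm and proves the main theorem. Section 4 shows that leaving the class is necessary and that the rate is optimal. Two technical proofs are deferred to the Appendix.

## 2 Background and Preliminaries

Throughout, sets of pairs and functions of pairs are measurable and symmetric, and suprema over classes are assumed measurable. The letter $C$ denotes absolute constants.

### 2.1 Pairwise ROC Analysis

We observe $n$ independent copies of $(X,Y)\in\mathcal X\times\{1,\dots,K\}$. Let $\mu$ be the law of $X$, $p_k=\mathbb P\{Y=k\}$, $p_{\max}=\max_kp_k$ and $\eta_k(x)=\mathbb P\{Y=k\mid X=x\}$. Two independent observations share their label with posterior probability $\eta(x,x')=\sum_k\eta_k(x)\eta_k(x')$. Put
$$P=\mu\otimes\mu,\qquad P_+=\eta\,P,\qquad P_-=(1-\eta)P.$$
The last two measures have masses $p_+=\sum_kp_k^2$ and $p_-=1-p_+$. We set $F_\pm=P_\pm/p_\pm$.

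**Benchmark.** A test $\varphi:\mathcal X^2\to[0,1]$ has false positive rate $F_-(\varphi)$ and true positive rate $F_+(\varphi)$. The *threshold tests* of a similarity function $s$ are $\mathbb I\{s>u\}+\theta\,\mathbb I\{s=u\}$, with $\theta\in[0,1]$. The value $\mathrm{ROC}_s(\alpha)$ is their largest true positive rate subject to $F_-\le\alpha$, and $\mathrm{ROC}^*=\mathrm{ROC}_\eta$ is the optimal curve. For a class $\mathcal A$ of sets of pairs containing $\emptyset$ and $\mathcal X^2$, define
$$\mathrm{ROC}_{\mathcal A}(\alpha)=\sup\{F_+(\varphi):\ \varphi\text{ a mixture of indicators of members of }\mathcal A,\ F_-(\varphi)\le\alpha\}.$$
This curve equals $\mathrm{ROC}^*$ when $\mathcal A$ contains the level sets of $\eta$, as assumed in [4].

**Cost-sensitive gains.** For $t\in[0,1]$, let
$$M_t(S)=P_+(S)-tP(S)=(1-t)P_+(S)-tP_-(S),\qquad M_t^*=\sup_{A\in\mathcal A}M_t(A)\ge0.$$
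The gain $M_t(S)$ is additive in $S$, and nonincreasing and 1-Lipschitz in $t$.

**The budget of true matches.** For every $x$,
$$\int\eta(x,x')\,\mu(dx')=\sum_k\eta_k(x)p_k\le p_{\max}.\tag{1}$$
Hence the pairs with an endpoint in a set $W\subset\mathcal X$ have $P_+$-mass at most $2p_{\max}\mu(W)$. The *degree* of $x$ in $S$ is $\mu(S_x)$, where $S_x=\{x':(x,x')\in S\}$.

### 2.2 Counting Pairs under a Degree Constraint

Let $\pi$ be the law of $(X,Y)$. A *graph* is a symmetric set $\Gamma$ of pairs of labeled observations, and $|\Gamma|=\pi^{\otimes2}(\Gamma)$ is its mass. Each $S\subset\mathcal X^2$ defines two graphs $S^+$ and $S^-$, formed by its pairs with equal and with distinct labels. Their masses are $P_+(S)$ and $P_-(S)$.

For $\tau>0$, define
$$\nu_\tau(\Gamma)=\sup\Big\{\int\psi\,d\pi^{\otimes2}:\ 0\le\psi\le\mathbb I_\Gamma,\ \int\psi(z,\cdot)\,d\pi\le\tau\text{ for all }z\Big\}.$$
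On a sample of size $N$, let $\Phi(\Gamma)$ be the largest number of edges in a subgraph, of the graph induced by $\Gamma$, whose degrees are at most $\lceil6N\tau\rceil$. Put $\hat\nu_\tau(\Gamma)=\Phi(\Gamma)/\binom N2$. A similar truncation of edge counts is used in private graph analysis [8].

**Lemma 1.** *Let $N\ge2$, $V\ge1$, $L\ge2\log N$ and $\tau\ge L/N$. Consider a class that induces at most $(2N)^{2V}$ distinct graphs on any $2N$ points. With probability at least $1-8e^{-L}$, all its members satisfy*
$$\sqrt{\nu_\tau(\Gamma)}-C\sqrt{\tau VL/N}\ \le\ \sqrt{\hat\nu_\tau(\Gamma)}\ \le\ \sqrt{|\Gamma|}+C\sqrt{\tau VL/N}.$$

The proof is in the Appendix. The effective sample size is $N/\tau$, which is nearly $N^2$ for the smallest admissible $\tau$. By Sauer's lemma, the hypothesis holds for $\{A^+:A\in\mathcal A\}$ and $\{A^-:A\in\mathcal A\}$ if $\mathcal A$ has VC dimension at most $V$.

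We also use a standard fact. Let $H$ be a finite sum of adapted indicators and $D$ the sum of their conditional means. Then $\mathbb E\exp(\lambda H-(e^\lambda-1)D)\le1$ for all $\lambda$. Taking $\lambda=\pm1$ gives, with probability at least $1-2e^{-L}$,
$$H\le2D+L\quad\text{and}\quad D\le2H+2L.\tag{2}$$

## 3 A Cohort-Based Approach to Similarity Learning

### 3.1 The CohortRank Algorithm

Fix $\delta\in(0,1)$ and large absolute constants $C_0,C_1$. Set
$$J=\lceil2\log_2n\rceil,\quad m=2^J,\quad L=C_0\log(n/\delta),\quad\zeta=n^{-3},\quad\ell=\lceil\log_2(2/\zeta)\rceil.$$
The thresholds are $\mathcal T=\{1/m,2/m,\dots,1\}$. A *chain* is a family of sets $S_t$ that decreases as $t$ increases.

The data are split into $(J+2)^2$ batches of size $N=\lfloor n/(J+2)^2\rfloor$. We assume $N\ge2$, since Theorem 1 is otherwise satisfied by rejecting all pairs. With $N_{\max}$ the largest class count in the first batch, put
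$$q=\frac{2N_{\max}+8L}N,\qquad h_t=\Big\lceil\frac{16Nq}t\Big\rceil,\qquad\tau_t=\frac{6\ell h_t}N,\qquad\gamma=\frac{C_1\ell qVL}N.$$
On a given batch, define for any set $S$
$$\hat a=\sqrt{(1-t)\,\hat\nu_q(S^+)},\qquad\hat c=\sqrt{t\,\hat\nu_{\tau_t}(S^-)},$$
$$\overline M_t(S)=(\hat a+\sqrt\gamma)^2-(\hat c-\sqrt\gamma)_+^2,\qquad\underline M_t(S)=(\hat a-\sqrt\gamma)_+^2-(\hat c+\sqrt\gamma)^2.$$

> **The CohortRank Algorithm**
>
> Each operation uses a fresh batch, shared by all the calls made in parallel.
>
> 1. (Leaves.) For each $t\in\mathcal T$, choose $A\in\mathcal A$ maximizing $\overline M_t$. Then *screen* $A$ at level $t$. The result is a chain indexed by $\{t\}$.
> 2. (Iterations.) For $j=1,\dots,J$, and each dyadic block $I$ of $2^j$ consecutive thresholds:
>    - (a) *Cap* the chains carried by the two halves of $I$. This gives sets $S_t^1,\dots,S_t^\ell$ for each $t\in I$.
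>    - (b) Let $A_t$ maximize $\overline M_t$ among $\emptyset,S_t^1,\dots,S_t^\ell$.
>    - (c) *Uncross* $(A_t)_{t\in I}$ into a chain indexed by $I$.
> 3. (Output.) From the final chain, completed by $S_0=\mathcal X^2$, form $s(x,x')=\max\{t:(x,x')\in S_t\}$. Then *certify* its thresholds.

**Screening.** One cannot simply discard every point with many matches in the cohort, because a few wolves in the cohort would make everybody look like one. We therefore screen the cohort $X_1,\dots,X_N$ along the way. Start from $G_0=\mathcal X$. Say that $x$ is *hit* at time $i$ if $x\in G_{i-1}$, $X_i\in G_{i-1}$ and $(x,X_i)\in A$. Let $G_i$ be the set of points hit fewer than $h_t$ times up to time $i$. The output is $A\cap G_N^2$. The mechanism is akin to the residual sparsity of random greedy algorithms, see [1].

**Capping.** Given a chain $(S_t)$ and a cohort, consider a pair $(x,x')$ that belongs to some $S_t$, and let $t'$ be the largest such $t$. Its *rank* is $r(x,x')=\#\{i:(x,X_i)\in S_{t'}\}$, which need not be symmetric. Set
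$$S_t^k=\{(x,x')\in S_t:\ r(x,x')\le kh_t\text{ and }r(x',x)\le kh_t\}.$$
For each $k$, this is again a chain.

**Uncrossing.** Regard each $A_t$ as a chain of length one, and merge adjacent chains two by two, in $j$ rounds with one batch each. A merge follows [7]. Let $(S_v)$ be the lower chain and $(S_u)$ the upper one, so that $v<u$ for all indices, and call $E(u,v)=S_u\setminus S_v$ the *conflict set*. Start from the smallest $u$ and the largest $v$, in mode *up*, and repeat the following two steps.

- In mode *up*, switch to *down* if $\underline M_u(E(u,v))>0$. In mode *down*, switch to *up* if $\overline M_v(E(u,v))<0$. At most one switch is made.
- Increase $u$ by $1/m$ if the mode is *up*. Decrease $v$ by $1/m$ if it is *down*.

Stop when an index leaves its range, and declare the conflict set empty at that point. Every move removes a strip from the conflict set. Let $\Omega_\uparrow$ and $\Omega_\downarrow$ be the unions of the strips removed by the two kinds of moves. The merged family consists of the sets $S_u\setminus\Omega_\uparrow$ and $S_v\cup\Omega_\downarrow$. It is a chain, because $\Omega_\uparrow$ and $\Omega_\downarrow$ partition the initial conflict set.

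**Certification.** On a last batch, let $U_t=(\hat c+\sqrt\gamma)^2/t$, with $\hat c$ computed for $S_t$. Put $U_0=1$, $S_{1+1/m}=\emptyset$ and $U_{1+1/m}=0$. Let
$$\underline p=1-\big(\hat\nu_q((\mathcal X^2)^+)^{1/2}+\sqrt\gamma\big)^2.$$
If $\underline p\le0$, set $\varphi_\alpha=0$. Otherwise let $t$ be the largest index with $U_t\ge\alpha\underline p$, let $t'=t+1/m$, and set
$$\varphi_\alpha=\theta\,\mathbb I_{S_t}+(1-\theta)\,\mathbb I_{S_{t'}},\qquad\text{where }\ \theta U_t+(1-\theta)U_{t'}=\alpha\underline p.$$
This is a threshold test of $s$. The whole algorithm uses $4+\sum_{j\le J}(j+2)\le(J+2)^2$ batches.

### 3.2 Rate Bound Analysis

Only two assumptions are needed:

- the class $\mathcal A$ contains $\emptyset$ and $\mathcal X^2$, and has VC dimension at most $V$, where $V\ge1$;
- $p_{\max}\le1/2$.

**Theorem 1.** *Let $n\ge2$. With probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$, we have $F_-(\varphi_\alpha)\le\alpha$ and*
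$$\mathrm{ROC}_s(\alpha)\ge F_+(\varphi_\alpha)\ge\mathrm{ROC}_{\mathcal A}(\alpha)-C\log^6(n/\delta)\sqrt{\frac Vn\Big(p_{\max}+\frac1n\Big)\Big(\frac1{p_+}+\frac1\alpha\Big)}.$$

*Proof.* Below, "w.h.p." means with probability at least $1-n^Ce^{-L}$ given the earlier batches, where $C$ does not depend on $C_0$. We use $n^{O(1)}$ such events, so all of them hold with probability at least $1-\delta$ when $C_0$ is large.

First, w.h.p.,
$$p_{\max}\le q\le C(p_{\max}+L/N).$$
The left inequality is trivial if $Np_{\max}\le8L$, and is Chernoff's bound otherwise. For the right one, take an integer $u\ge6Np_{\max}+2L+1$. Then $\mathbb P\{N_{\max}\ge u\}\le\sum_k(Np_k)^u/u!\le N2^{1-u}$.

Note also that $h_t\ge2L$, $th_t/(4N)\ge4p_{\max}$, $t\tau_t\le C\ell q$ and $\gamma\ge\max(16\zeta,1/m)$.

Call $S$ *$t$-sparse* if $\mu\{x:\mu(S_x)>\tau_t\}\le2\zeta$. This property passes to subsets and to smaller values of $t$. Define
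$$M_t^\circ(S)=(1-t)P_+(S)-t\,\nu_{\tau_t}(S^-),\qquad e(t)=8\sqrt{(1-t)p_+\gamma}+18\gamma.$$
The quantity $M_t^\circ$ is an optimistic gain, which charges $S$ only for the false matches that fit under the degree constraint. The proof rests on four lemmas.

**Lemma 2 (Confidence bounds).** *Fix $t$. The following hold w.h.p. for all $S\in\mathcal A$, and likewise for any set $S$ determined by earlier batches.*

1. *$M_t(S)\le\overline M_t(S)$ and $\underline M_t(S)\le M_t^\circ(S)$.*
2. *If $S$ is $t$-sparse, then $\underline M_t(S)\le M_t(S)$.*
3. *If $\overline M_t(S)\ge0$, then $\overline M_t(S)-\underline M_t(S)\le e(t)$.*

*Proof.* Write $a^2=(1-t)P_+(S)$, $c^2=tP_-(S)$ and $c_\circ^2=t\nu_{\tau_t}(S^-)$. The degrees of $S^+$ are at most $p_{\max}$, so $\nu_q(S^+)=P_+(S)$. For $C_1$ large, Lemma 1 gives
$$|\hat a-a|\le\sqrt\gamma,\qquad c_\circ-\sqrt\gamma/2\le\hat c\le c+\sqrt\gamma.\tag{3}$$
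This proves (1). If $S$ is $t$-sparse, deleting the pairs that touch a point of degree above $\tau_t$ shows that $c^2\le c_\circ^2+4\zeta$. Hence $c\le\hat c+\sqrt\gamma$, which proves (2).

In all cases, $\overline M_t-\underline M_t\le4\sqrt\gamma(\hat a+\hat c)+2\gamma$. If $\overline M_t\ge0$, then $\hat c\le\hat a+2\sqrt\gamma$. Since $\hat a\le\sqrt{(1-t)p_+}+\sqrt\gamma$, claim (3) follows. ∎

**Lemma 3 (Screening).** *W.h.p., $A\cap G_N^2$ is $t$-sparse and $M_t(A\cap G_N^2)\ge M_t^\circ(A)-5\zeta$.*

*Proof.* Write $G=G_N$ and introduce the symmetric function
$$\psi=\frac1N\sum_{i=1}^N\mathbb I_{A\cap G_{i-1}^2},\qquad\text{so that}\quad\mathbb I_{A\cap G^2}\le\psi\le\mathbb I_A.$$
Let $d(x)=\int\psi(x,\cdot)\,d\mu$. For fixed $x$, the total number $H$ of hits is at most $h_t$, with equality when $x\notin G$. The sum of the conditional probabilities of a hit is $Nd(x)$. By (2), with probability at least $1-2e^{-L}$,
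$$d(x)\le\frac{3h_t}N,\qquad\text{and}\qquad d(x)\ge\frac{h_t}{4N}\ \text{ if }x\notin G.$$
By Fubini's theorem and Markov's inequality, w.h.p. this holds for all $x$ outside a set $\mathcal N$ with $\mu(\mathcal N)\le\zeta$. Sparsity follows. Deleting the pairs that touch $\mathcal N$ also gives $P_-(\psi)\le\nu_{\tau_t}(A^-)+2\zeta$.

Let $w=\mu(G^c)$. By (1), $P_+(A\cap G^2)\ge P_+(A)-2p_{\max}w$, and
$$t\big[P_-(\psi)-P_-(A\cap G^2)\big]\ge t\int_{G^c\setminus\mathcal N}(d(x)-p_{\max})\,\mu(dx)\ge3p_{\max}(w-\zeta).$$
Adding up, $M_t(A\cap G^2)\ge M_t^\circ(A)+p_{\max}w-5\zeta$. ∎

**Lemma 4 (Capping).** *W.h.p., for every index $t$ of the chain, the degrees in $S_t^\ell$ are at most $\tau_t/2$ outside a set of measure $\zeta$, and*
$$\max_{k\le\ell}M_t(S_t^k)\ge M_t(S_t)-4\zeta.$$

*Proof.* For fixed $x$, apply (2) to the numbers of cohort points in the sets $(S_t)_x$ and $(S_t\setminus S_{t'})_x$. As before, w.h.p. all these inequalities hold for $x$ outside a set $\mathcal N$ of measure at most $\zeta$.

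The points $x'\in(S_t)_x$ with $r(x,x')\le kh_t$ form either the empty set or a slice $(S_{t'})_x$ containing at most $kh_t$ cohort points. For $x\notin\mathcal N$, this set has measure at most $3\ell h_t/N=\tau_t/2$. This proves the first claim.

Let $W_k$ be the set of $x$ such that $(S_t)_x$ contains more than $kh_t$ cohort points, and let $w_k=\mu(W_k)$. Every pair of $R=S_t\setminus S_t^k$ touches $W_k$, so $P_+(R)\le2p_{\max}w_k$.

If $x\in W_{k+1}\setminus\mathcal N$, the part of $(S_t)_x$ with rank above $kh_t$ contains more than $h_t$ cohort points. Its measure is therefore at least $h_t/(4N)$. Consequently $tP(R)\ge4p_{\max}(w_{k+1}-\zeta)$, and
$$M_t(R)\le2p_{\max}(w_k-2w_{k+1})+4\zeta.$$
If $w_{k+1}\ge w_k/2$ for some $k<\ell$, we are done. Otherwise $w_\ell\le2^{1-\ell}\le\zeta$, and for $k=\ell$ we have $M_t(R)\le P_+(R)\le2\zeta$. ∎

**Lemma 5 (Uncrossing).** *Let $|I|=2^j$, and suppose that $\bar A_t=\bigcup_{t'\in I,\,t'\ge t}A_{t'}$ is $t$-sparse for each $t\in I$. W.h.p., the resulting chain satisfies $S_t\subset\bar A_t$ and $M_t(S_t)\ge M_t(A_t)-j\,e(t)$.*

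*Proof.* A merge preserves the inclusions $S_t\subset\bar A_t$. Each $E(u,v)$ is thus both $u$-sparse and $v$-sparse, and Lemma 2 applies to all these sets. It shows that the current conflict set $E$ satisfies:

- $M_u(E)>0$ at a switch to *down*, and $M_v(E)<0$ at a switch to *up*;
- $M_u(E)\le e(u)$ before a move up, and $M_v(E)\ge-e(v)$ before a move down.

For a move that immediately follows a switch, the second point follows from the first because $M_u\le M_v$.

It suffices to show that one merge loses at most $e(t)$ at each $t$. Fix an upper index $u$. The set $S_u\cap\Omega_\uparrow$ is the union of the strips removed by the up-moves, from the one that leaves $u$ onwards. It is empty if there is no such move. Otherwise, let $E_0$ be the conflict set just before that move, and $E_1\supset E_2\supset\cdots$ the conflict sets at the later switches, followed by $\emptyset$. Then
$$M_u(S_u\cap\Omega_\uparrow)=M_u(E_0)-M_u(E_1)+M_u(E_2)-\cdots.$$
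For odd $i$, $M_u(E_i)\ge0$, since the gain of $E_i$ is positive at some $u'\ge u$. For even $i\ge2$, $M_u(E_i)\le0$, since the gain is negative at some $v'<u$. The sum is therefore at most $M_u(E_0)\le e(u)$.

Similarly, for a lower index $v$, the set $\Omega_\downarrow\setminus S_v$ is the union of the strips removed by the down-moves, from the one that leaves $v$ onwards. The same alternating sum now has $M_v(E_0)\ge-e(v)$, $M_v(E_i)\le0$ for odd $i$, and $M_v(E_i)\ge0$ for even $i\ge2$. Hence $M_v(\Omega_\downarrow\setminus S_v)\ge-e(v)$. ∎

**The final chain.** Since $\overline M_t(\emptyset)>0$, Lemma 2 shows that the set $A$ selected in Step 1 satisfies
$$M_t^\circ(A)\ge\underline M_t(A)\ge\overline M_t(A)-e(t)\ge M_t^*-e(t).$$
By Lemma 3, the screened set has gain at least $M_t^*-2e(t)$.

At iteration $j$, the candidates in (b) are $t$-sparse. By Lemmas 2 and 4, steps (a) and (b) lose at most $4\zeta+e(t)\le2e(t)$. Moreover, $\bar A_t$ lies in the union of at most two sets $S_{t'}^\ell$ with $t'\ge t$, one from each half of $I$. It is thus $t$-sparse, and step (c) loses at most $j\,e(t)$. In total, each final set $S_t$ is $t$-sparse and
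$$M_t(S_t)\ge M_t^*-\Delta_t,\qquad\Delta_t=(J+2)^2e(t).\tag{4}$$

**From gains to the ROC curve.** By (3) and sparsity, $P_-(S_t)\le U_t$. Likewise $\underline p\le p_-$. Hence $P_-(\varphi_\alpha)\le\alpha p_-$, which is the first assertion of the theorem.

Let $x_t=(1-t)p_+$ and $c^2=tP_-(S_t)$. By (4), $c^2\le x_t+\Delta_t$. By (3),
$$tU_t-c^2\le4c\sqrt\gamma+4\gamma\le3\Delta_t.$$
Therefore $(1-t)P_+(S_t)-tU_t\ge M_t^*-4\Delta_t$, and this is also true at $t=0$.

Now let $t$ and $t'$ be the indices that define $\varphi_\alpha$. Since $\Delta_t$ is nonincreasing and $M_t^*$ is 1-Lipschitz,
$$(1-t)P_+(S_{t'})-tU_{t'}\ge M_t^*-5\Delta_t.$$
For $t=1$, this holds because $M_1^*=0$. Averaging the last two inequalities, with $\beta=\alpha\underline p$ and $\bar\gamma=1600(J+2)^4\gamma$, gives
$$x_tF_+(\varphi_\alpha)-t\beta\ge M_t^*-\sqrt{x_t\bar\gamma}-\bar\gamma.\tag{5}$$

We will show that the loss in true positive rate is at most $C\sqrt{\bar\gamma(1/p_++1/\alpha)}$, so we may assume $\bar\gamma\le\alpha/24$. Then $\underline p\ge p_--8\sqrt\gamma\ge1/4$, and $\beta\ge\alpha/4\ge6\bar\gamma$.

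If $t\le1/2$, then $x_t\ge p_+/2$. Otherwise, (5) and $M_t^*\ge0$ give $\beta/2\le\frac32(x_t+\bar\gamma)$, so $x_t\ge\beta/6\ge\alpha/24$.

Let $\varphi$ be any mixture over $\mathcal A$ with $F_-(\varphi)\le\alpha$. Then $\varphi'=(\underline p/p_-)\varphi$ is also such a mixture, and $P_-(\varphi')\le\beta$. Thus $M_t^*\ge x_tF_+(\varphi')-t\beta$, and (5) yields
$$F_+(\varphi)-F_+(\varphi_\alpha)\le16\sqrt\gamma+\sqrt{\bar\gamma/x_t}+\bar\gamma/x_t.$$
The left side is at most 1, so it is at most $C\sqrt{\bar\gamma(1/p_++1/\alpha)}$. Finally, $\bar\gamma\le C\log^{11}(n/\delta)\,(V/n)(p_{\max}+1/n)$. ∎

For equiprobable classes, $p_{\max}=p_+=1/K$, and Theorem 1 gives the rate stated in the abstract. The sample behaves like $\min(n,n^2/K)$ independent positive pairs and $n\min(n,K)$ independent negative pairs. The level $\alpha$ is met without any tolerance.

## 4 Illustrative Examples and Optimality

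**Repairing a given matcher.** Let $s_0$ be any similarity function built independently of the sample, such as a trained network. Its level sets form a class of VC dimension 1, with $\mathrm{ROC}_{\mathcal A}\ge\mathrm{ROC}_{s_0}$. For $K\asymp n$ equiprobable classes, Theorem 1 produces certified tests whose true positive rates are at least
$$\mathrm{ROC}_{s_0}(\alpha)-\tilde O\Big(\sqrt{1/n+1/(\alpha n^2)}\Big).$$
This does not contradict [9], because the score itself is changed.

In this case training and evaluation take polynomial time. Indeed, $\hat\nu_\tau$ is a maximum degree-constrained subgraph problem, and all the sets involved can be tabulated on the pairs formed by the sample and the two query points.

**Rules taken from the class.** The next example shows that some modification of the class is unavoidable, even without noise.

**Theorem 2.** *Let $n\ge2$ and $K=2n$. There are a class $\mathcal A$ of VC dimension at most 2 and a family of distributions, with $K$ equiprobable classes and $\mathrm{ROC}_{\mathcal A}\equiv1$, such that the following holds. For every algorithm returning a mixture $\varphi$ over $\mathcal A$, some distribution in the family gives*
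$$\mathbb E\big[F_+(\varphi)-nF_-(\varphi)\big]\le1/n.$$

*Proof.* Take $\mathcal X=\{0,\dots,K\}$. Let $\mathcal A$ consist of $\emptyset$, $\mathcal X^2$ and the sets
$$A_\theta=\{(x,x'):\ x=x'\text{ or }\theta\in\{x,x'\}\},\qquad\theta\in\mathcal X.$$
An off-diagonal pair lies in three members of $\mathcal A$, and a diagonal pair in all but one. No three pairs can therefore be shattered.

Draw $\theta$ uniformly, and draw a uniform bijection from $\mathcal X\setminus\{\theta\}$ to the labels. Let $X$ be uniform on $\mathcal X\setminus\{\theta\}$, and let $Y$ be its image. The set $A_\theta$ makes no error. Any other $A_{\theta'}$ has $F_-=2/K=1/n$, so all members other than $A_\theta$ satisfy $F_+\le nF_-$.

Given the sample, $\theta$ is uniform on the unobserved points, of which there are more than $n$. The weight that $\varphi$ puts on $A_\theta$ thus has mean at most $1/n$. ∎

At level $\alpha=n^{-3/2}$, the true positive rate of such methods tends to 0, while that of CohortRank tends to 1. The example covers the constrained empirical maximizer of [11]. It also covers the algorithm of [4] when pure cells are left unsplit, since its first split already separates the training pairs.

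**Optimality of the rate.** The following bound holds for all algorithms, even when the class is well specified. It is proved in the Appendix.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n,V\ge1$, $K\ge2$ and $0<\alpha\le1/200$. There are a class $\mathcal A$ of VC dimension at most $V+3$ and a family of distributions, with $K$ equiprobable classes and all level sets of $\eta$ in $\mathcal A$, such that every learned similarity function $s$ satisfies, for one of them,*
$$\mathbb E\big[\mathrm{ROC}^*(\alpha)-\mathrm{ROC}_s(\alpha)\big]\ge c\min\Big\{1,\sqrt{\frac Vn\Big(1+\frac Kn\Big)\Big(1+\frac1{\alpha K}\Big)}\Big\}.$$

## 5 Conclusion

With $K$ equiprobable classes and $K=O(n)$, the smallest false positive rate at which a similarity function can be learned is of order $V/(nK)$, up to logarithmic factors. This is $V/n^2$ when there are a few observations per class. One similarity function attains the optimal accuracy at all levels, with certified thresholds and without modeling assumptions. Comparing queries with a cohort makes this possible, whereas selection within the class does not.

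The results are theoretical, and the logarithmic factors are far from optimized. For a general class, Step 1 is a nonconvex problem that we do not claim to solve efficiently. The lower bound is established for equiprobable classes only.

## 6 Appendix

### 6.1 Proof of Lemma 1

We use the following case of the inequality of McDiarmid and Reed [10]. Let $f\ge0$ be a function of independent variables, and let $f_i$ not depend on the $i$-th one. If $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le2f$, then
$$\mathbb P\{|f-\mathbb Ef|\ge x\}\le2\exp\Big(-\frac{x^2}{4\mathbb Ef+4x}\Big).$$
Taking $x=2\sqrt{u\,\mathbb Ef}+4u$ shows that
$$\mathbb P\big\{|\sqrt f-\sqrt{\mathbb Ef}|>6\sqrt u\big\}\le2e^{-u}.\tag{6}$$

**Concentration.** Let $b=\lceil6N\tau\rceil$ and $f_\Gamma=\Phi(\Gamma)/b$. Deleting an observation cannot increase $\Phi$, and decreases it by at most the degree of that observation in a fixed optimal subgraph. These degrees are at most $b$ and sum to $2\Phi$. Hence (6) applies to $f_\Gamma$, whether or not the observations are identically distributed.

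**Uniformity.** Take $u=2V\log(2N)+L$, so that $2\le u\le3VL$. Let $f'_\Gamma$ be computed on an independent sample. By (6), applied to $f'_\Gamma$,
$$\mathbb P\big\{\exists\Gamma:|\sqrt{f_\Gamma}-\sqrt{\mathbb Ef_\Gamma}|>18\sqrt u\big\}\le2\,\mathbb P\big\{\exists\Gamma:|\sqrt{f_\Gamma}-\sqrt{f'_\Gamma}|>12\sqrt u\big\}.$$
Condition on the $2N$ points, and swap the $i$-th observations of the two samples independently with probability $1/2$. As functions of the swaps, $f_\Gamma$ and $f'_\Gamma$ have the same mean, and both satisfy (6). There are at most $(2N)^{2V}$ graphs to consider, so the right side is at most $8e^{-L}$.

Since $b/\binom N2\le28\tau/N$, we obtain $|\sqrt{\hat\nu_\tau}-\sqrt{\mathbb E\hat\nu_\tau}|\le C\sqrt{\tau VL/N}$ uniformly over the class.

**Means.** Clearly $\mathbb E\hat\nu_\tau(\Gamma)\le|\Gamma|$. Conversely, let $\psi$ be admissible in the definition of $\nu_\tau(\Gamma)$. Keep each pair of sample points independently, with probability equal to the value of $\psi$ at that pair. Given a point, its degree is binomial with mean at most $N\tau\le b/6$, so it exceeds $b$ with probability at most $2^{-b}$. Thus
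$$\mathbb E\hat\nu_\tau(\Gamma)\ge\int\psi\,d\pi^{\otimes2}-N2^{-b}.$$
As $N2^{-b}\le\tau/N$, the lemma follows. ∎

### 6.2 Proof of Theorem 3

The argument is of Assouad type, and its notation is independent of Section 3.

**Construction.** If $\alpha K\le1/44$, set $r=1$ and $a=11\alpha K$. Otherwise set $r=\lceil44\alpha K\rceil\ge2$ and $a=1/4$. In both cases,
$$a\le1/4,\qquad2r\le K,\qquad11\alpha K\le ra\le22\alpha K.$$
Form $B=\lfloor K/(2r)\rfloor$ blocks, each made of $r$ couples of classes. Each remaining class is concentrated on a private point.

The parameters are $\sigma\in\{\pm1\}^V$ and a sign $\xi_k$ for each couple $k$. The two classes of couple $k$ are denoted by $(k,y)$, $y=\pm1$. Fix $\varepsilon\in(0,1/2]$. Given $Y=(k,y)$, the observation is $X=(j,i,w,z)$, where:

- $j$ is the block containing $k$;
- $(i,w)$ is uniform on $\{1,\dots,V\}\times\{\pm1\}$;
- $z=-\xi_ky$ with probability $\rho=a(1+\varepsilon\sigma_iw)$, and $z=\xi_ky$ otherwise.

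The law of $X$ does not depend on $(\sigma,\xi)$. For two points of the same block, put $\kappa=\rho+\rho'-2\rho\rho'$, which is less than $1/2$ and increases with $\rho$ and $\rho'$. Then $\eta=(1-\kappa)/r$ if $z=z'$, and $\eta=\kappa/r$ otherwise. On pairs of equal private points $\eta=1$, and elsewhere $\eta=0$.

Thus $\eta$ depends only on $\sigma$ and takes at most eight values. All level sets lie in a class of cardinality at most $9\cdot2^V$, whose VC dimension is at most $V+3$.

**Reduction to testing.** Let $E$ be the set of pairs in a common block with $z=z'$. Let $E_\sigma\subset E$ be the subset where $\sigma_iw=\sigma_{i'}w'=-1$. Let $O$ be the set of pairs outside $E$ with $\eta<1$. On $E_\sigma$, the posterior $\eta$ takes a constant value $t$. Direct computation gives:

- $r/(2K)\le P(E)\le r/K$ and $P(E_\sigma)=P(E)/4$;
- $1-t\ge3a/4$, and $1-\eta\le4a$ on $E$;
- $t-\eta\ge a\varepsilon/r$ on $E\setminus E_\sigma$, and $t-\eta\ge1/(8r)$ on $O$;
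- $F_-^\sigma\le3F_-^{\sigma'}$ for all $\sigma,\sigma'$.

The first two points imply $F_-(E_\sigma)\ge3ra/(32K)\ge\alpha$. So $t$ is the optimal threshold at level $\alpha$.

Let $\varphi$ be the largest threshold test of $s$ with $F_-^\sigma(\varphi)=\alpha$, and let $R=\mathrm{ROC}^*(\alpha)-\mathrm{ROC}_s(\alpha)$. Then
$$(1-t)p_+R=\int(\eta-t)_+\,dP-M_t(\varphi)\ge\int\varphi\,(t-\eta)_+\,dP.$$
Fix a reference $\sigma_0$, and let $\varphi_0$ be a threshold test of $s$ with $F_-^{\sigma_0}(\varphi_0)=\alpha/3$. This test does not depend on the true parameters. Since $\alpha/9\le F_-^\sigma(\varphi_0)\le\alpha$, we have $\varphi_0\le\varphi$. It follows that
$$R\ge\frac{\varepsilon K}{4r}P(\varphi_0\mathbb I_{E\setminus E_\sigma})+\frac K{32ra}P(\varphi_0\mathbb I_O),\qquad4aP(\varphi_0\mathbb I_E)+P(\varphi_0\mathbb I_O)\ge\frac\alpha{18}.$$

Draw $\sigma$ and $\xi$ uniformly. Let $\omega$ bound the total variation distance between the laws of the sample, averaged over $\xi$, for two values of $\sigma$ that differ in one coordinate. For a pair of $E$, flipping $\sigma_i$ shows that
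$$\mathbb E\big[\varphi_0(x,x')\,\mathbb I\{\sigma_iw=1\}\big]\ge\tfrac12\mathbb E\,\varphi_0(x,x')-\tfrac\omega4.$$
When $\sigma_iw=1$, the pair lies in $E\setminus E_\sigma$. Integrating over $E$ and combining the last two displays yields
$$\mathbb ER\ge\frac{\varepsilon K}{32ra}\cdot\frac\alpha{18}-\frac{\varepsilon\omega}{16}\ge\varepsilon\Big(\frac1{12672}-\frac\omega{16}\Big).$$

**Information bound.** Condition on the allocation of the observations to couples and to remaining classes, whose law does not involve the parameters. The couples are then independent.

A couple observed once carries no information on $\sigma$, because its sign $\xi_k$ is uniform. In any other couple, by convexity, each observation contributes at most
$$\frac1V\cdot\frac{(2a\varepsilon)^2}{(a/2)(5/8)}\le\frac{13a\varepsilon^2}V$$
to the Kullback–Leibler divergence. The expected number of such observations is at most $n\min(1,2n/K)\le3n/(1+K/n)$.

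By Pinsker's inequality, $\omega\le1/1600$ for
$$\varepsilon=c'\min\Big\{1,\sqrt{\frac{V(1+K/n)}{an}}\Big\},$$
with $c'$ a small absolute constant. Then $\mathbb ER\ge\varepsilon/25600$. Since $1/a=\max\{4,1/(11\alpha K)\}$ is of the order of $1+1/(\alpha K)$, the theorem follows. ∎
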